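\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\sc How many calling orders does the roll call interpretation of the Shapley value need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Pivot probabilities in a roll call equal the Shapley value if votes are exchangeable and the calling order is drawn uniformly and independently of them. We ask how few calling orders can produce this equality in all $n$-player games. If orders may have unequal probabilities and may be correlated with the votes, the minimum is $(5/4)^n\exp(\Theta(n^{1/5}))$. The upper bound holds with votes that are distributed like fair coin tosses. If the order must be independent of a given exchangeable set $S$ of supporters, then the number of orders needed for a fixed relative accuracy in all simple games is $\E\,2^{\max\{|S|,n-|S|\}}$, up to a polynomial factor.

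\medskip\noindent
\textbf{Keywords:} Shapley value; roll call model; random order values; min-wise independence

\noindent\textbf{JEL codes:} C71; D70; D72
\end{abstract}

\section{Introduction}

In a roll call, the members of a committee announce ``yes'' or ``no'' one at a time. The member whose announcement settles the outcome is \emph{pivotal}. Shapley and Shubik (1954) measured power by the probability of being pivotal when everybody says ``yes'' and all $n!$ calling orders are equally likely. Mann and Shapley (1964) noticed, and Felsenthal and Machover (1996) proved, that independent and identically distributed votes give the same numbers. Hu (2006) extended this to exchangeable votes, and Kurz and Napel (2018) showed that no other distribution of votes works for all games.

These results take the calling order to be uniform and independent of the votes. We ask how far that assumption can be relaxed: how many of the $n!$ orders must have positive probability?

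For unanimous votes the answer is essentially known. Non-uniform distributions of orders can yield the Shapley value (see Kub\v{e}na and Franek 2012). Testing on unanimity games shows that they are the \emph{min-wise independent} distributions of Broder et al.\ (2000), who proved that the smallest support has between $\Omega(\sqrt n\,2^n)$ and $n2^{n-1}$ elements. Related work selects orders for estimating the Shapley value of a given game (Mitchell et al.\ 2022). We know of no earlier bounds for roll calls with dissent.

Dissent changes the exponential rate. If order and votes may be dependent, then $(5/4)^n\exp(\Theta(n^{1/5}))$ orders are necessary and sufficient for exact equality in all games. The base has a simple origin. Among the first $2k$ players called, at least $k$ vote alike. One order offers at most $4^k$ such groups, while the Shapley value treats all $\binom nk$ groups equally, and $\binom nk4^{-k}$ peaks near $k=n/5$ at roughly $(5/4)^n$. The work lies in attaining this rate with no error at all and in finding the second-order term. With exponentially fewer orders the interpretation fails badly: in some simple game, a group with vanishing Shapley value contains the pivot with probability at least $1/2-o(1)$.

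We also treat orders that are independent of exchangeable votes. There we determine, up to a polynomial factor, how many orders a fixed relative accuracy in all simple games requires. The rate is $(3/2)^n$ for fair coin tosses and $2^{n/2}$ for an evenly split committee. In contrast, exact equality under independence requires about $2^n$ orders for generic exchangeable votes.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ with $n\ge2$. A \emph{game} is a map $v\colon2^N\to\mathbb R$ with $v(\varnothing)=0$. It is \emph{simple} if it is monotone, $\{0,1\}$-valued and has $v(N)=1$. A simple game is \emph{weighted} if there are non-negative weights such that a coalition wins exactly when its total weight reaches some quota. The \emph{unanimity games} $u_T$, $T\ne\varnothing$, in which the supersets of $T$ win, span all games. The Shapley value is
\[
\varphi_i(v)=\sum_{A\subseteq N\setminus\{i\}}w(A,i)\,[v(A\cup\{i\})-v(A)],
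\qquad w(A,i)=\frac{|A|!\,(n-|A|-1)!}{n!}.
\]

A \emph{roll call} $(\pi,S)$ consists of a calling order $\pi=(\pi_1,\dots,\pi_n)$ and a set $S$ of supporters. Its \emph{folded order} $\sigma$ lists the supporters as they are called, followed by the opponents in reverse. Let $A_i$ be the set of predecessors of $i$ in $\sigma$. For a supporter $i$, this is the set of supporters called earlier. For an opponent $i$, it contains everybody except $i$ and the opponents called earlier (cf.\ Kurz 2016, proof of Lemma~16). So $v(A_i\cup\{i\})-v(A_i)$ is the marginal contribution of $i$ in the sense of Kurz and Napel (2018). In a simple game it is $1$ if $i$ is pivotal and $0$ otherwise.

A \emph{model} is any probability distribution $P$ on roll calls. Its \emph{size} $|P|$ is the number of calling orders with positive probability. Writing $w^P(A,i)=P(A_i=A)$, expected marginal contributions are
\begin{equation}\label{eq:value}
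\varphi^P_i(v)=\sum_{A\subseteq N\setminus\{i\}}w^P(A,i)\,[v(A\cup\{i\})-v(A)].
\end{equation}
We call $P$ \emph{exact} if $\varphi^P(v)=\varphi(v)$ for all games $v$. Votes are \emph{exchangeable} if the probability of $S$ depends only on $|S|$. They are \emph{fair} if $S$ is uniform on $2^N$.

The \emph{record} of a roll call is the word in $\{0,1\}^n$ whose $t$-th letter is $1$ if $\pi_t\in S$ and $0$ otherwise. Let $\mu$ be a distribution of records and $u$ a non-empty word of length at most $n$. We write $\mu[u]$ for the probability that the record begins with $u$, and $k(u)$ for the number of times that the last letter of $u$ occurs in $u$. The \emph{load} of $\mu$ is
\[
L(\mu)=\max_u\ k(u)\binom n{k(u)}\mu[u].
\]
Words of length one show that $L(\mu)\ge1$. By cutting $u$ after the $k$-th occurrence of a letter, we get
\begin{equation}\label{eq:cut}
\mu[u]\le\frac{L(\mu)}{k\binom nk}\quad\text{whenever some letter occurs at least $k\ge1$ times in $u$.}
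\end{equation}

We use two standard estimates. First, if $\bar X$ is the average of $m$ independent copies of a random variable $X$ with $0\le X\le\beta\,\E X$, then Chernoff's bound states that
\begin{equation}\label{eq:chernoff}
\Pr\big(|\bar X-\E X|>\eps\,\E X\big)\le2\exp\big(-\eps^2m/(3\beta)\big)\quad\text{for }0<\eps\le1.
\end{equation}
Second, the binomial probabilities $b(k)=\binom nk4^{-k}(4/5)^n$ satisfy
\begin{equation}\label{eq:binomial}
\frac1{n+1}\exp\Big(-\frac{25(k-n/5)^2}{4n}\Big)\le b(k)\le\exp\Big(-\frac{2(k-n/5)^2}{n}\Big).
\end{equation}
Indeed, $e^{-nI}/(n+1)\le b(k)\le e^{-nI}$, where $I$ is the relative entropy of a coin with bias $k/n$ with respect to one with bias $1/5$ (Cover and Thomas 2006, sec.~11.1). Pinsker's inequality and $\ln y\le y-1$ place $I$ between $2(k/n-1/5)^2$ and $\frac{25}4(k/n-1/5)^2$.

\section{Results}

We first show that the load governs the size of a model.

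\begin{proposition}\label{prop:lower}
Let $\mu$ be the distribution of the record under $P$. If $\varphi^P_i(v)\le C\varphi_i(v)$ for all $i$ and all weighted games $v$, then $|P|\ge L(\mu)/C$.
\end{proposition}

\begin{proof}
Fix $i$ and $A\subseteq N\setminus\{i\}$. Give weight $1$ to $i$, weight $n+1$ to each member of $A$ and weight $n$ to everybody else, and use the quota $(n+1)|A|+1$. Player $i$ turns a losing coalition $T$ into a winning one if and only if $n|T|+|T\cap A|=n|A|+|A|$. Since $|A|<n$, this means $T=A$. Hence $w^P(A,i)\le Cw(A,i)$.

Now let $u$ have length $t$ and put $k=k(u)$. Suppose that the calling order is $\pi$ and the record begins with $u$. This determines $i=\pi_t$ and the set $A_i$, which has $k-1$ or $n-k$ members. In both cases $w(A_i,i)=1/(k\binom nk)$, so the event has probability at most $C/(k\binom nk)$. Summing over the $|P|$ calling orders gives $k\binom nk\mu[u]\le C|P|$.
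\end{proof}

\begin{proposition}\label{prop:sample}
For every $\mu$ and $0<\eps\le1$ there is a model $P$ of size at most $13nL(\mu)/\eps^2$ in which the record has distribution $\mu$ and is independent of the calling order, and $|w^P(A,i)-w(A,i)|\le\eps w(A,i)$ for all $(A,i)$.
\end{proposition}

\begin{proof}
Let $Q$ be the model that draws a uniform calling order and, independently, a record from $\mu$. For a fixed record, $\sigma$ arises from $\pi$ by a fixed rearrangement of positions. So under $Q$ the folded order is uniform and independent of the record. In particular, $w^Q=w$.

Given $\pi$, the event that $A_i=A$ and $i\in S$ is either impossible or prescribes the record up to and including $i$'s turn. The prescribed word has $k(u)=|A|+1$. The same holds for $i\notin S$ with $k(u)=n-|A|$. Therefore
\begin{equation}\label{eq:atom}
Q(A_i=A\mid\pi)\le2L(\mu)\,w(A,i).
\end{equation}

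Draw orders $\pi^1,\dots,\pi^m$ independently and uniformly. Let $Q_m$ be the model that picks one of them at random and an independent record from $\mu$. Then $Q_m(E)=\frac1m\sum_lQ(E\mid\pi^l)$ for every event $E$. Take $m=\lceil12nL(\mu)/\eps^2\rceil$. By \eqref{eq:chernoff} and \eqref{eq:atom}, $Q_m$ violates one of the $n2^{n-1}$ required inequalities with probability at most $n2^ne^{-2n}<1$.
\end{proof}

The sampling error can be removed completely at polynomial cost, by letting two players who vote alike trade places occasionally. The proof uses the Markov chain by which Weber (1988) constructs random order values, and a path-counting argument of the kind used by Diaconis and Saloff-Coste (1993).

\begin{proposition}\label{prop:exact}
Suppose that the number of ones under $\mu$ is binomial with parameters $n$ and $1/2$. Then there is an exact model with fair votes and size $O(n^{12}L(\mu))$.
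\end{proposition}

\begin{proof}
Put $\delta=1/(20n^4)$ and $\eps=\delta/3$, and let $Q$ and $Q_m$ be as in the previous proof.

\emph{Step 1: an almost exact model.}
For distinct $i,j\notin A$, let $F_{A,i,j}$ be the event that $A_i=A$, $A_j=A\cup\{i\}$, and $i$ and $j$ vote alike. Under $Q$ the first two conditions hold with probability
\[
w(A,i,j):=\frac{w(A,i)}{n-|A|-1}=w(A,j,i).
\]
Given these, the third fails only if $|S|=|A|+1$, which has probability at most $1/2$. Thus $Q(F_{A,i,j})\ge w(A,i,j)/2\ge w(A,i)/(2n)$.

For $T\subseteq N$, let $G_T$ be the event $S=T$. It has $Q(G_T)=2^{-n}$. Given $\pi$, it prescribes the whole record. So \eqref{eq:cut} with $k=\lceil n/2\rceil$ gives $Q(G_T\mid\pi)\le2^{1-n}L(\mu)$, because $k\binom nk=n\binom{n-1}{k-1}\ge2^{n-1}$.

Together with \eqref{eq:atom}, this shows that each of the events $\{A_i=A\}$, $F_{A,i,j}$ and $G_T$ satisfies $Q(E\mid\pi)\le4nL(\mu)Q(E)$. There are at most $n^22^n$ of them. Let $m=\lceil36n^2L(\mu)/\eps^2\rceil$. As $2n^22^ne^{-3n}<1$, inequality \eqref{eq:chernoff} provides a sample with $|Q_m(E)-Q(E)|\le\eps Q(E)$ for all these events. Define
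\[
P'(\pi,S)=Q_m(\pi,S)\,\frac{2^{-n}}{Q_m(G_S)},\qquad w'=w^{P'}.
\]
This model has fair votes and size at most $m$. The correction factors lie between $1/(1+\eps)$ and $1/(1-\eps)$, so
\begin{equation}\label{eq:almost}
|w'(A,i)-w(A,i)|\le\delta\,w(A,i)\quad\text{and}\quad P'(F_{A,i,j})\ge w(A,i,j)/4.
\end{equation}

\emph{Step 2: writing the error as a sum of exchanges.}
For an order $\sigma$, let $\chi_\sigma(A,i)$ be $1$ if $A$ is the set of predecessors of $i$ and $0$ otherwise. Suppose that $\sigma$ begins with the members of $A$, followed by $i$ and then $j$. Exchanging $i$ and $j$ adds to $\chi_\sigma$ a vector $\Delta_{A,i,j}$ that depends only on $(A,i,j)$, and $\Delta_{A,j,i}=-\Delta_{A,i,j}$. We claim that there are coefficients with
\begin{equation}\label{eq:exchanges}
w-w'=\sum_{A,i,j}c_{A,i,j}\,\Delta_{A,i,j},\qquad 0\le c_{A,i,j}\le\frac{w(A,i,j)}{4n}.
\end{equation}

Let $w'(A)$ be the probability under $P'$ that $A$ is an initial segment of the folded order. It equals $\sum_{i\notin A}w'(A,i)$ if $A\ne N$, and $\sum_{i\in A}w'(A\setminus\{i\},i)$ if $A\neq\varnothing$. Build a random order by starting from $\varnothing$ and appending $i$ to the current set $A$ with probability $w'(A,i)/w'(A)$. By induction on $|A|$, this process visits $A$ with probability $w'(A)$. Its distribution $\nu$ therefore satisfies $\sum_\sigma\nu(\sigma)\chi_\sigma=w'$. By \eqref{eq:almost}, each transition probability is within a factor $(1+\delta)/(1-\delta)\le e^{3\delta}$ of $1/(n-|A|)$. So $f(\sigma)=n!\,\nu(\sigma)-1$ satisfies $|f(\sigma)|\le5n\delta$.

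Let $\sigma$ be a uniform order and $\rho$ an independent uniform permutation of positions. The rearranged order $\sigma\rho$ is independent of $\sigma$. Since $\E f(\sigma)=0$ and $\E[f(\sigma)\chi_\sigma]=w'-w$, we have
\[
w-w'=\E\big[f(\sigma)(\chi_{\sigma\rho}-\chi_\sigma)\big].
\]
Fix, for each $\rho$, a factorization into at most $\binom n2$ exchanges of adjacent positions. This expands $\chi_{\sigma\rho}-\chi_\sigma$ into a sum of vectors $\Delta_{A,i,j}$. Given $\rho$, the order reached before any particular step is uniform. That step thus contributes the term indexed by $(A,i,j)$ with probability $0$ or $w(A,i,j)$. The total coefficient of this term is at most $\binom n2\cdot5n\delta\,w(A,i,j)$ in absolute value. Now merge the terms indexed by $(A,i,j)$ and $(A,j,i)$ into one term with a non-negative coefficient. That coefficient is at most $5n^3\delta\,w(A,i,j)$, which proves \eqref{eq:exchanges}.

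\emph{Step 3: carrying out the exchanges.}
Draw a roll call from $P'$ and an independent uniform $r\in\{1,\dots,n-1\}$. In the folded order $\sigma$, let $A=\{\sigma_1,\dots,\sigma_{r-1}\}$, $i=\sigma_r$ and $j=\sigma_{r+1}$. If $i$ and $j$ vote alike, exchange them in the calling order with probability
\[
(n-1)\,c_{A,i,j}/P'(F_{A,i,j}).
\]
This number is at most $1$ by \eqref{eq:almost} and \eqref{eq:exchanges}. The exchange leaves $S$ unchanged, and it swaps $i$ and $j$ in the folded order. The resulting model $P$ therefore has fair votes and $w^P=w'+\sum c_{A,i,j}\Delta_{A,i,j}=w$. It is exact by \eqref{eq:value}. Each of its calling orders differs from a sampled order by at most one transposition, so $|P|\le n^2m=O(n^{12}L(\mu))$.
\end{proof}

It remains to find the smallest possible load.

\begin{lemma}\label{lem:load}
For all sufficiently large $n$:
\begin{enumerate}
\item[(a)] every $\mu$ has $L(\mu)\ge(5/4)^n\exp(n^{1/5}/5)$;
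\item[(b)] some $\mu$ whose number of ones is binomial with parameters $n$ and $1/2$ has $L(\mu)\le(5/4)^n\exp(15n^{1/5})$.
\end{enumerate}
\end{lemma}

\noindent
The proof is in the appendix. It rests on the following trade-off. A lead of $h$ votes around time $2n/5$ raises the load by a factor of about $2^h$. Keeping the lead below $h$ during the relevant window, whose length is of order $\sqrt{nh}$, leaves only a fraction $\exp(-\Theta(\sqrt{nh}/h^2))$ of all records available. The two costs balance when $h$ is of order $n^{1/5}$.

Proposition~\ref{prop:lower} concerns relative errors, and the players in its proof may have very little power. Slightly smaller models also make large absolute errors.

\begin{proposition}\label{prop:fail}
Let $\eps>0$ and let $n$ be sufficiently large. If $|P|\le(5/4)^n\exp(-n^{3/4})$, then there are a simple game $v$ and a group $B\subseteq N$ with
\[
\sum_{i\in B}\varphi_i(v)\le\eps\qquad\text{and}\qquad\sum_{i\in B}\varphi^P_i(v)\ge\tfrac12-\eps.
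\]
\end{proposition}

\begin{proof}
Put $k=\lfloor n/5\rfloor$ and $r=\lceil n^{2/3}\rceil$. Reversing all votes reverses the folded order. This amounts to replacing $v$ by its dual $T\mapsto1-v(N\setminus T)$, which has the same Shapley value. So we may assume that, with probability at least $1/2$, the first $2k$ players called include $k$ supporters.

Let $\mathcal F$ consist of all $k$-sets that lie among the first $2k$ players of some calling order used by $P$. Then $|\mathcal F|\le4^k|P|$, and the first $k$ players of the folded order form a member of $\mathcal F$ with probability at least $1/2$. In a uniform order, even the first $k+4r$ players contain a member of $\mathcal F$ only with probability at most
\[
4^k|P|\binom{k+4r}k\Big/\binom nk\le\exp(-n^{3/4})\,n^{4r}/b(k),
\]
which tends to $0$ by \eqref{eq:binomial}.

Call an order \emph{balanced} for $B$ if $|T\cap B|$ and $|T\setminus B|$ differ by at most $r$ for each initial segment $T$. For a uniformly random $B$, Hoeffding's inequality shows that any fixed order is unbalanced with probability at most $2n\exp(-r^2/(2n))=o(1)$. By averaging, we can fix $B$ such that both a uniform order and the folded order under $P$ are balanced with probability $1-o(1)$. Define $v$ by letting $T$ win if
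\begin{center}
(i) $T$ contains a member of $\mathcal F$ and $2|T\cap B|\ge k+r$,\quad or\quad(ii) $2|T\setminus B|\ge k+3r$.
\end{center}

In a balanced order the first $k+4r$ players satisfy (ii). In particular $v(N)=1$, so $v$ is simple. If these players contain no member of $\mathcal F$, then the pivot is the player who first makes (ii) true, and this player is outside $B$. Hence $\sum_{i\in B}\varphi_i(v)=o(1)$.

Suppose instead that a balanced order begins with a member of $\mathcal F$. Let $T$ be its shortest initial segment with $2|T\cap B|\ge k+r$. Then $|T|\ge k$, so $T$ wins, and its last player is in $B$. The preceding segment $T'$ fails (i). It also fails (ii), since $2|T'\setminus B|\le2|T'\cap B|+2r<k+3r$. So the pivot is in $B$, and $\sum_{i\in B}\varphi^P_i(v)\ge1/2-o(1)$.
\end{proof}

Combining Propositions~\ref{prop:lower} and~\ref{prop:exact} with Lemma~\ref{lem:load} gives the main result.

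\begin{theorem}\label{thm:main}
Let $m(n)$ be the smallest size of an exact model, where calling order and votes may be dependent. For all sufficiently large $n$,
\[
(5/4)^n\exp\big(n^{1/5}/5\big)\le m(n)\le(5/4)^n\exp\big(16\,n^{1/5}\big).
\]
The lower bound holds even if $\varphi^P(v)=\varphi(v)$ is required only for weighted games. The upper bound holds even if votes are required to be fair.
\end{theorem}

The same tools apply if one keeps the independence assumption of Kurz and Napel (2018). An order is \emph{min-wise independent} if, for every non-empty $R\subseteq N$, each member of $R$ is equally likely to be called first among $R$.

\begin{theorem}\label{thm:independent}
Let $p$ be an exchangeable distribution of votes and $K(p)=\E_p\,2^{\max\{|S|,n-|S|\}}$. Consider the models in which $S$ has distribution $p$ and is independent of the calling order.
\begin{enumerate}
\item[(a)] Let $0<\eps\le1$. The smallest size of such a model with $|\varphi^P_i(v)-\varphi_i(v)|\le\eps\varphi_i(v)$ for all $i$ and all simple games $v$ lies between $K(p)/16$ and $13n^2K(p)/\eps^2$.
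\item[(b)] Such a model is exact if its calling order is min-wise independent. Conversely, if
\begin{equation}\label{eq:generic}
\E_p\binom{n-|S|}t\ne(-1)^t\,\E_p\binom{|S|}t\quad\text{for }t=1,\dots,n,
\end{equation}
then exactness implies min-wise independence and $|P|\ge\lceil n/2\rceil\binom n{\lceil n/2\rceil}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\mu$ be the distribution of the indicator vector of $S$. By exchangeability, the models in question are exactly those whose record has distribution $\mu$ and is independent of the order. A word $u$ that ends with its $k$-th one has $\binom nk\mu[u]\le\E_p\binom{|S|}k$, with equality if $u$ contains no zero. The analogous statement holds for words ending with a zero. Hence $L(\mu)$ is the largest of the $2n$ numbers $k\,\E_p\binom{|S|}k$ and $k\,\E_p\binom{n-|S|}k$. Each of them is at most $nK(p)$, and their sum is
\[
\E_p\big[\,|S|\,2^{|S|-1}+(n-|S|)\,2^{n-|S|-1}\big]\ge nK(p)/4.
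\]
So $K(p)/8\le L(\mu)\le nK(p)$. The lower bound follows from Proposition~\ref{prop:lower} with $C=2$. The upper bound follows from Proposition~\ref{prop:sample}, since all summands in \eqref{eq:value} are non-negative for simple games.

(b) Let $a(i,R)$ be the probability that $i$ is called first among $R$. Player $i\in T$ is pivotal in $u_T$ if $i$ is the first opponent in $T$, or if $T\subseteq S$ and $i$ is called last among $T$. Applying inclusion--exclusion to the probability of being last gives
\[
\varphi^P_i(u_T)=\sum_{R\colon i\in R\subseteq T}\big[P(T\setminus S=R)-(-1)^{|R|}P(T\subseteq S)\big]\,a(i,R).
\]
The brackets depend only on $p$. A uniform order yields the exact model $Q$ and has $a(i,R)=1/|R|$. So every min-wise independent order yields an exact model. Under \eqref{eq:generic} the coefficient of $a(i,T)$ is non-zero, and exactness forces $a(i,T)=1/|T|$ by induction on $|T|$. The order is then also exact in combination with unanimous ``no'' votes. Their load is $\max_kk\binom nk$, so Proposition~\ref{prop:lower} gives the stated size, which is the bound of Broder et al.\ (2000).
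\end{proof}

Since $K(p)\ge2^{n/2}$ and $\sqrt2>5/4$, exchangeable votes can reach the rate in Theorem~\ref{thm:main} only if they are correlated with the order. One may picture a chair who knows the voting intentions and picks, from a fixed list, an order that keeps the running tally close until the minority is exhausted. The construction is asymptotic and its constants are not optimized. It economizes on calling orders only, so it does not speed up the computation of the Shapley value.

If players independently say ``yes'' with probability $\theta\ge1/2$, then $(1+\theta)^n\le K(p)\le2(1+\theta)^n$, and \eqref{eq:generic} holds unless $\theta=1/2$. For $1/2<\theta<1$, a chair who ignores the votes thus needs about $(1+\theta)^n$ orders to be accurate within one percent, but about $2^n$ orders to be exact. We have not determined the cost of exactness under independence when \eqref{eq:generic} fails. For fair votes, Theorem~\ref{thm:independent} and Broder et al.\ (2000) place it between $(3/2)^n/16$ and $n2^{n-1}$.

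\appendix
\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:load}}

For a word $u$, let $D_t$ be the number of ones minus the number of zeros among its first $t$ letters. For a uniformly random word, $(D_t)$ is a simple random walk. Put $t_0=2\lfloor n/5\rfloor$. The idea of weighing the width of a strip against the probability of staying in it is familiar from branching random walks (see Fang and Zeitouni 2010). We need the following standard estimate.

\begin{claim}\label{cl:walk}
Let $g\ge2$ be an integer.
\begin{enumerate}
\item[(a)] From any starting point, a simple random walk stays in $(-g,g)$ for $g^3$ steps with probability at most $2^{-g}$.
\item[(b)] For even $\ell$, a walk started at $0$ stays in $(-g,g)$ for $\ell$ steps and ends at $0$ with probability at least $g^{-1}\exp(-3\ell/(2g^2))$.
\end{enumerate}
\end{claim}

\begin{proof}
In this proof $\pi=3.14\ldots$ The transition matrix restricted to $(-g,g)$ has orthonormal eigenvectors $d\mapsto g^{-1/2}\sin(r\pi(d+g)/(2g))$ with eigenvalues $\cos(r\pi/(2g))$, for $r=1,\dots,2g-1$. Let $\lambda=\cos(\pi/(2g))$. Since $y^2/2\le-\ln\cos y\le0.6y^2$ on $[0,\pi/4]$, we have $e^{-1.5/g^2}\le\lambda\le e^{-1.2/g^2}$. By Cauchy--Schwarz, the probability in (a) is at most $\sqrt{2g}\,\lambda^{g^3}\le e^{0.5g-1.2g}\le2^{-g}$. In (b), all terms of the spectral expansion are non-negative, and the term with $r=1$ equals $\lambda^\ell/g$.
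\end{proof}

\noindent\emph{Part (a).}
Let $h=\lfloor n^{1/5}/2\rfloor$, with $n$ so large that $h\ge2$. Cut each record at the first time $t\in[t_0,t_0+h^3]$ with $|D_t|\ge h$, and collect the resulting words in $U_1$. If there is no such time, cut the record at $t_0+h^3$, and collect these words in $U_2$. Every record begins with exactly one word of $U_1\cup U_2$. Writing $|u|$ for the length of $u$ and using Claim~\ref{cl:walk}(a), we have
\[
\sum_{u\in U_1}2^{-|u|}\le1\qquad\text{and}\qquad\sum_{u\in U_2}2^{-|u|}\le2^{-h}.
\]
Put $k_u=\lceil(|u|+h)/2\rceil$ for $u\in U_1$ and $k_u=\lceil|u|/2\rceil$ for $u\in U_2$. Then $\sum_u4^{-k_u}\le2^{1-h}$. In both cases some letter occurs at least $k_u$ times in $u$, and $|k_u-n/5|\le h^3$. Since $25h^6/(4n)\le h/5$, inequalities \eqref{eq:cut} and \eqref{eq:binomial} give
\[
1=\sum_u\mu[u]\le L(\mu)\Big(\frac45\Big)^n\sum_u\frac{4^{-k_u}}{b(k_u)}
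\le L(\mu)\Big(\frac45\Big)^n(n+1)\,e^{h/5}\,2^{1-h}.
\]
As $\ln2-1/5>0.48$, we obtain $L(\mu)\ge(5/4)^n\exp(0.24\,n^{1/5}-O(\ln n))$. This proves (a).

\medskip\noindent\emph{Part (b).}
Now let $h=\lceil n^{1/5}\rceil\ge2$. Call a word \emph{narrow} if
\[
|D_t|\le h+\frac{(t-2n/5)^2}{3n}
\]
for all $t$ up to its length. For $0\le z\le n/2$, let $W_z$ be the set of narrow words with $z$ ones and $z$ zeros.

\begin{claim}\label{cl:narrow}
There is a number $\Gamma=\exp(13h+O(\ln^2n))$ such that $|W_z|\ge4^z/\Gamma$ for all $z$.
\end{claim}

\begin{proof}
Divide $[0,2z]$ at those of the even times $t_0\pm2^jh^3$, $j\ge1$, that lie inside it. This gives $O(\ln n)$ pieces of even length. At most one piece lies in $|t-t_0|\le2h^3$. It has length $\ell\le4h^3$, and we assign it the width $g=h$. For each $j\ge1$, at most two pieces lie in $2^jh^3\le|t-t_0|\le2^{j+1}h^3$. They have length $\ell\le2^jh^3$, and we assign them $g=4^{j-1}h$. On these pieces
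\[
g\le\frac{(t-t_0)^2}{4n}\le\frac{(t-2n/5)^2}{3n},
\]
because $h^5\ge n$, $|t-t_0|\ge16$ and $|t_0-2n/5|<2$.

A word of length $2z$ therefore belongs to $W_z$ if, on every piece, its walk stays in $(-g,g)$ and ends at $0$. All widths are at most $n$, and summing over the pieces gives
\[
\sum\frac{3\ell}{2g^2}\le\frac32\Big(4h+2h\sum_{j\ge1}\frac{2^j}{16^{j-1}}\Big)=\frac{90h}7<13h.
\]
Multiplying the bounds from Claim~\ref{cl:walk}(b) finishes the proof.
\end{proof}

Define $\mu$ as follows. Draw the number $s$ of ones from the binomial distribution with parameters $n$ and $1/2$, and put $z=\min\{s,n-s\}$. Draw a uniform word from $W_z$ and append $n-2z$ copies of the majority letter.

Fix a word $u$ of length $t$ and put $k=k(u)$. Write $\mu[u]=\alpha_1+\alpha_2$, where $\alpha_1$ comes from the draws with $2z\ge t$ and $\alpha_2$ from those with $2z<t$.

If $2z\ge t$, at most $2^{2z-t}$ words of $W_z$ begin with $u$. So $\alpha_1\le\Gamma2^{-t}$ by Claim~\ref{cl:narrow}, and $\alpha_1=0$ unless $u$ is narrow. Let $d=2k-t=\pm D_t$ and $y=t-2n/5$, so that $k-n/5=(y+d)/2$ and $|y|\le0.6n$. For narrow $u$, inequality \eqref{eq:binomial} yields
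\[
\ln\big(b(k)2^d\big)\le-\frac{(y+d)^2}{2n}+0.7|d|\le-\frac{y^2}{2n}+1.3|d|\le1.3h.
\]
Since $\binom nk2^{-t}=(5/4)^nb(k)2^d$, it follows that $\binom nk\alpha_1\le\Gamma e^{1.3h}(5/4)^n$.

If $2z<t$, at most one word of $W_z$ is compatible with $u$. Each $z$ comes from at most two values of $s$, and $\binom nk\le2^n$. Hence
\[
\binom nk\alpha_2\le2^n\cdot2\sum_z2^{-n}\binom nz\frac{\Gamma}{4^z}\le2\Gamma\,(5/4)^n.
\]
Altogether $L(\mu)\le n\Gamma(e^{1.3h}+2)(5/4)^n=(5/4)^n\exp(14.3\,n^{1/5}+O(\ln^2n))$, which proves (b).\hfill$\square$

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Broder, A.~Z., M.~Charikar, A.~M. Frieze, and M.~Mitzenmacher (2000). Min-wise independent permutations. \emph{Journal of Computer and System Sciences 60}(3), 630--659.
\item Cover, T.~M. and J.~A. Thomas (2006). \emph{Elements of Information Theory} (2nd ed.). Hoboken, NJ: Wiley.
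\item Diaconis, P. and L.~Saloff-Coste (1993). Comparison techniques for random walk on finite groups. \emph{Annals of Probability 21}(4), 2131--2156.
\item Fang, M. and O.~Zeitouni (2010). Consistent minimal displacement of branching random walks. \emph{Electronic Communications in Probability 15}, 106--118.
\item Felsenthal, D.~S. and M.~Machover (1996). Alternative forms of the Shapley value and the Shapley-Shubik index. \emph{Public Choice 87}(3-4), 315--318.
\item Hu, X. (2006). An asymmetric Shapley--Shubik power index. \emph{International Journal of Game Theory 34}(2), 229--240.
\item Kub\v{e}na, A.~A. and P.~Franek (2012). Symmetries of quasi-values. arXiv:1207.4738.
\item Kurz, S. (2016). Generalized roll-call model for the Shapley-Shubik index. arXiv:1602.04331.
\item Kurz, S. and S.~Napel (2018). The roll call interpretation of the Shapley value. arXiv:1808.02696.
\item Mann, I. and L.~S. Shapley (1964). The a priori voting strength of the Electoral College. In M.~Shubik (Ed.), \emph{Game Theory and Related Approaches to Social Behavior}, pp.~151--164. Huntington, NY: Krieger.
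\item Mitchell, R., J.~Cooper, E.~Frank, and G.~Holmes (2022). Sampling permutations for Shapley value estimation. \emph{Journal of Machine Learning Research 23}(43), 1--46.
\item Shapley, L.~S. and M.~Shubik (1954). A method for evaluating the distribution of power in a committee system. \emph{American Political Science Review 48}(3), 787--792.
\item Weber, R.~J. (1988). Probabilistic values for games. In A.~E. Roth (Ed.), \emph{The Shapley Value}, pp.~101--119. Cambridge: Cambridge University Press.
\end{list}

\end{document}
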